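# Two Count Questions Match a Network Census: Lottery Designs for Spillover Experiments and Sharp Rates under Non-Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient spillover experiments are usually designed from a map of who knows whom. Aggregated Relational Data (ARD) replace the map with a few counts per respondent. We determine how much precision this must cost for a linear spillover slope. We use no model of network formation, and baseline outcomes may depend on the network in any way.

When everyone responds, the cost is a constant factor. Split the roster by lottery, ask each person how many contacts they have on each side, and assign treatment from the answers. On every undirected network, this two-question design has worst-case mean squared error within a universal constant of the best design and estimator based on a full census. With a common direct effect, the asymptotic ratio is at most $2$, and at most $\pi/2$ when degrees diverge.

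Non-response changes the answer. For a roster of size $r$, degree $d$ with $\log r\le d\le r^{1/16}$, participation rate $\varphi$ and $Q$ adaptive count questions, the minimax risk over a class of evenly surveyed networks has order
$$
\frac{\sigma^2}{r+rd\,\min\{1,\ \varphi+Q\log d/(d\log r)\}^2},
$$
where $\sigma$ is the outcome scale. As $\varphi\to0$, matching a census therefore takes order $d\log r/\log d$ questions, as many as reconstructing every contact list.

## 1. Introduction

ARD surveys ask "how many of your contacts belong to this group?" and record no names. The usual way to use them is to fit a network model to the counts and then impute exposures.

Tseng (2026) shows how fragile that is for spillover regressions. Relabeling non-respondents within a trait group leaves the law of the counts unchanged, yet it can reverse the sign of a projection slope. He proposes adding a question on the number of treated contacts, called the $(K{+}1)$ design, and compares three questionnaires under a fixed budget.

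Two questions lie behind that comparison. (i) Can any short count questionnaire be as informative about spillovers as a census? (ii) If some people do not respond, what is the best achievable precision, and how many questions does it take to repair the loss?

We answer both for experiments, optimizing jointly over the questionnaire, the assignment and the estimator. The idea is to draw the instrument first and build the treatment from it. Give each person $i$ a random sign $g_i$. For a symmetric adjacency matrix $A$ and an assignment $s\in\{\pm1\}^r$, the first stage of this instrument is
$$
\sum_i g_i\,(As)_i=\sum_j (Ag)_j\,s_j. \tag{1.1}
$$
Person $j$ can report $(Ag)_j$ as the difference of two counts. The experimenter can therefore maximize the first stage, and observe its value, without recording links or exposures. Non-response matters because a non-respondent cannot report $(Ag)_j$.

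### 1.1 Relation to Three Neighboring Literatures

1. **ARD and partial network data.** Breza et al. (2020, 2023) recover network statistics from ARD under formation models. Viviano (2020) and Wilkins-Reeves et al. (2024) use such models for design and inference with partial network data. Yu et al. (2022) estimate total effects without the graph, given knowledge of the average baseline outcome. We need neither a formation model nor baseline outcomes.

2. **Optimal design on a known network.** The closest work is Borusyak, Hull and Munro (2026). They minimize the worst-case approximate variance of recentered instrumental-variable estimators, given the exposure matrix. In their most robust case, the relaxed solution correlates assignments by the cosine similarity of network columns, followed by Gaussian rounding (Goemans and Williamson, 1995).

   Our scores $(Ag)_j$ have exactly that correlation matrix, and our benchmark $V$ is their design criterion evaluated at it. The new points are that two counts can replace the network in both design and analysis, and that the benchmark bounds the finite-sample risk of every estimator.

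   Kandiros, Harshaw and Sävje (2026) develop minimax theory over all designs and estimators on a known graph. Deriving assignments from variables first drawn for outcome units also appears in Ugander and Yin (2023) and Kandiros et al. (2024). Those designs require the graph.

3. **Query complexity.** A count question is a matrix–vector query (Sun et al., 2019), and recovering a contact list from counts is coin weighing (Erdős and Rényi, 1963; Grebinski and Kucherov, 2000). Eckles et al. (2019) study the queries needed for influence maximization. Our lower bound must exclude every useful assignment, which is stronger than excluding reconstruction. Its separation of heavy and light coordinates follows an idea from communication complexity (Göös et al., 2016).

### 1.2 Summary of Main Contributions

1. **Census equivalence (Section 3).** Two questions attain the census minimax risk up to a universal constant on every network (Theorem 3.4). With a common direct effect, they asymptotically retain at least half of the census precision (Theorem 3.5). Assigning treatment without consulting the answers can lose a factor of order $d$, however well exposure is measured afterward (Proposition 3.6).

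2. **Sharp rates under non-response (Section 4).** Theorem 4.1 gives matching upper and lower bounds for every questionnaire length and every admissible participation rate. The lower bound allows overlapping groups, full adaptivity and a free census after assignment.

3. **Heterogeneity and misreporting (Section 5).** With tie-specific effects, the same two questions give an unbiased estimate of the average spillover. Its risk is within a factor $O(\log 2d)$ of the census risk on every network. Under arbitrary interference and asymmetric reporting, the estimand is a positively weighted average of causal spillovers.

### 1.3 Reading Guide

Section 2 gives the model and a six-node example. Sections 3–5 contain the results and the central proofs. Section 6 discusses practice and limitations. Appendices A–C complete the remaining proofs.

## 2. Setup, Scope, and a Six-Node Example

### 2.1 Count Protocols

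The roster is $[r]$. The respondents $\mathcal R$ are fixed in advance, with $n=|\mathcal R|=\varphi r$, and $\mathcal N=[r]\setminus\mathcal R$. The unknown network $A\in\{0,1\}^{r\times r}$ is symmetric with zero diagonal.

A **$Q$-question protocol** has three steps.

1. It chooses sets $S_1,\dots,S_Q\subseteq[r]$. After each choice, every respondent $i$ reports $\sum_{j\in S_q}A_{ij}$.
2. It chooses an assignment $s\in\{\pm1\}^r$, where $+1$ means treated.
3. It observes the respondents' outcomes and returns an estimate.

Each choice may depend on a random seed and on all earlier answers. A **census protocol** is given $A$ at the start.

### 2.2 Outcomes, Target, and Causal Scope

Until Section 5, potential outcomes are
$$
y_i(s)=\alpha_i+b_is_i+\gamma\,(As)_i,\qquad i\in\mathcal R. \tag{2.1}
$$
The target is $\gamma$. The effect of one more treated contact is $2\gamma$.

The baselines $\alpha_i$ and direct effects $b_i$ are arbitrary fixed numbers. They absorb covariates, noise and latent homophily. Write $D_i=\sum_jA_{ij}$ and
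$$
M_i=\max_s|y_i(s)|=|\alpha_i|+|b_i|+|\gamma|D_i .
$$
Our only further restriction is $\sum_{i\in\mathcal R}M_i^2\le n\sigma^2$, with $\sigma$ known. The case $b_i\equiv b$ corresponds to the realized-exposure model in Assumption 1 of Tseng (2026), with no exogeneity condition on the errors.

For a protocol $\Pi$, let $\mathrm{MSE}(\Pi,A)$ be the supremum of $\mathbb E(\hat\gamma-\gamma)^2$ over these outcomes. Let $R_{\rm cen}(A)$ be its infimum over census protocols.

Here the researcher chooses the treatment. Our results therefore do not conflict with Tseng's non-identification of projection slopes at a given treatment vector.

### 2.3 An Illustrative Example

**Example 2.1 (An Unknown Cubic Graph).** Six respondents have three contacts each. Draw independent fair signs $g_i$, obtain $X_j=(Ag)_j$ from two counts, and set $s_j=\operatorname{sign}X_j$.

The majority of three signs has correlation $1/2$ with each of them, and it is independent of all other signs. Hence $\mathbb E[g_is_j]=A_{ij}/2$. The baselines and direct effects drop out:
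$$
\mathbb E\sum_ig_iy_i=\frac\gamma2\sum_{i,j}A_{ij}=9\gamma .
$$
Thus $\frac19\sum_ig_iy_i$ is unbiased on both the prism and $K_{3,3}$, under every labeling.

On $K_{3,3}$ with sides $\{1,2,3\}$ and $\{4,5,6\}$, the draw $g=(+,+,-,-,-,-)$ gives $X=(-3,-3,-3,1,1,1)$. The signed exposures are $As=(3,3,3,-3,-3,-3)$. They are never asked for, but the first stage $\langle g,As\rangle=12=\sum_j|X_j|$ is known.

### 2.4 Summary of Notation

| Symbol | Meaning |
|---|---|
| $D_i$ | Total degree of respondent $i$ |
| $d_j=\sum_{i\in\mathcal R}A_{ij}$ | Number of respondent contacts of person $j$ |
| $\lVert D\rVert^2=\sum_{i\in\mathcal R}D_i^2$ | Squared degree norm, assumed positive |
| $V=\sum_{j\in[r]}\sqrt{d_j}$ | Census benchmark |
| $V_{\mathcal R}=\sum_{j\in\mathcal R}\sqrt{d_j}$ | Part of $V$ due to respondents |
| $\operatorname{clip}(x)$ | Projection of $x$ onto $[-1,1]$ |
| $\partial_kf$ | Half the change in $f(g)$ when $g_k$ goes from $-1$ to $+1$ |

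The constants $c,C>0$, and those implicit in $\asymp$, are universal. Logarithms are natural. We often use the Efron–Stein inequality, which for fair signs reads $\operatorname{Var}f\le\sum_k\mathbb E(\partial_kf)^2$.

## 3. The Census Benchmark and the Two-Question Lottery

### 3.1 A Lower Bound from Confounded Baselines

Our lower bounds for $\gamma$ hide the spillover in baselines that have the same network structure as the exposures.

**Lemma 3.1 (Gaussian Confounding Bound).** *Let $A$ be a random network with $\|D\|$ constant, and let $\mathfrak G$ be a set of networks with $\mathbb P(A\notin\mathfrak G)\le1/200$. Suppose that*
$$
(As)_{\mathcal R}=L(A)\,h(A,s)\ \text{ for all } s,\qquad \|L(A)\|_F^2\le n.
$$
*Let $\Pi$ be any protocol, and put $I=\mathbb E\|h(A,s)\|^2$ under $\Pi$. Even if the estimator is shown $A$, and even if $b\equiv0$,*
$$
\sup_{A\in\mathfrak G}\mathrm{MSE}(\Pi,A)\ge\frac{c\,\sigma^2}{I+\|D\|^2/n}.
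$$

*Proof.* Fix $\omega,a>0$. Set $b=0$ and $\alpha=\omega L\eta$, where $\eta$ is an independent standard Gaussian vector. Independently, give $\gamma$ the density $a^{-1}\cos^2(\pi\gamma/2a)$ on $[-a,a]$.

Reveal $A$, the seed and $\omega\eta+\gamma h$. These determine all the data, since $y=L(\omega\eta+\gamma h)$. Their Fisher information about $\gamma$ is $I/\omega^2$, and the prior has information $\pi^2/a^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the reciprocal of the sum.

We may truncate the estimator to $[-a,a]$, so its loss is at most $4a^2$. The network and outcomes are admissible outside the event
$$
\mathcal E=\{A\notin\mathfrak G\}\cup\{\omega\|L\eta\|+a\|D\|>\sigma\sqrt n\}.
$$
Therefore
$$
\sup_{A\in\mathfrak G}\mathrm{MSE}(\Pi,A)\ge\frac1{I/\omega^2+\pi^2/a^2}-4a^2\,\mathbb P(\mathcal E). \tag{3.1}
$$

Take $\omega=\sigma/30$ and $a^2=\omega^2/(I+\|D\|^2/n)$. Then $a\|D\|\le\omega\sqrt n$, so Markov's inequality gives $\mathbb P(\mathcal E)\le1/200+1/29^2<1/100$. The right side of (3.1) is at least $a^2\{(1+\pi^2)^{-1}-0.04\}\ge a^2/20$. ∎

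### 3.2 The Lottery Design

We define the design in the generality needed for Section 4.

**Definition 3.2 (Lottery Design).** Fix $\mathcal R'\subseteq\mathcal R$ and $J\subseteq[r]$. Draw independent fair signs $g_i$ on $\mathcal R'$, and put $g_i=0$ elsewhere. Let $X_j=(Ag)_j$ and $d_j'=\sum_{i\in\mathcal R'}A_{ij}$. Suppose both are known for $j\in J$. Set
$$
\mu_j=\operatorname{clip}\big(X_j/\sqrt{d'_j}\big)\quad\text{if } j\in J\text{ and }d_j'>0,
$$
and $\mu_j=0$ otherwise. Given $g$, draw the $s_j$ independently with means $\mu_j$. Return
$$
\hat\gamma=\frac1F\sum_ig_iy_i,\qquad F=\sum_{j\in J}\mathbb E[X_j\mu_j].
$$
The normalizer $F$ depends only on the known numbers $d_j'$.

The **two-question lottery** takes $\mathcal R'=J=\mathcal R$ and asks for counts in $\{g=1\}$ and $\{g=-1\}$. Their difference is $X_j$ and their sum is $d_j$. Every person is treated with marginal probability $1/2$.

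**Lemma 3.3 (Unbiasedness and Variance).** *If $V'=\sum_{j\in J}\sqrt{d'_j}>0$, then $\hat\gamma$ is unbiased and $\operatorname{Var}\hat\gamma\le23\,n\sigma^2/V'^2$.*

*Proof.* By (1.1), $\sum_ig_iy_i=N+\gamma Z$, where
$$
N=\sum_ig_i(\alpha_i+b_is_i),\qquad Z=\sum_jX_js_j .
$$
Since $A_{ii}=0$, $s_i$ is independent of $g_i$. Hence $\mathbb EN=0$. Also $\mathbb EZ=F$, which proves unbiasedness.

*First stage.* For all real $x$, we have $x\operatorname{clip}(x)=\min(x^2,|x|)\ge x^2-\frac4{27}x^4$. A sum $X$ of $k\le T^2$ fair signs has $\mathbb EX^4\le3k^2$, so
$$
\mathbb E[X\operatorname{clip}(X/T)]\ge\frac{5k}{9T}. \tag{3.2}
$$
Thus $F\ge5V'/9$.

*Baselines and direct effects.* Since $\mathbb Es_i=0$, the diagonal terms of $\mathbb EN^2$ sum to at most $\|\alpha\|^2+\|b\|^2$.

For distinct $i,j\in\mathcal R'$, condition on $g$ to replace $s_i,s_j$ by $\mu_i,\mu_j$. Then average over $g_i$ and $g_j$. Because $\mu_i$ does not depend on $g_i$, nor $\mu_j$ on $g_j$, the cross term equals $b_ib_j\mathbb E[\partial_j\mu_i\,\partial_i\mu_j]$. It vanishes unless $A_{ij}=1$, and then its size is at most
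$$
\frac{|b_ib_j|}{\sqrt{d_i'd_j'}}\le\frac12\Big(\frac{b_i^2}{d_i'}+\frac{b_j^2}{d_j'}\Big).
$$
Summing gives
$$
\mathbb EN^2\le\|\alpha\|^2+2\|b\|^2. \tag{3.3}
$$

*Fluctuation of $Z$.* We have $\mathbb E\operatorname{Var}(Z\mid g)\le\sum_jd_j'\le\|D\|^2$. The map $x\mapsto x\operatorname{clip}(x/T)$ is $2$-Lipschitz, so $|\partial_i\mathbb E[Z\mid g]|\le2D_i$. Efron–Stein then gives $\operatorname{Var}Z\le5\|D\|^2$.

By the triangle and Cauchy–Schwarz inequalities,
$$
\operatorname{Var}(N+\gamma Z)\le7\big(\|\alpha\|^2+\|b\|^2+\gamma^2\|D\|^2\big)\le7n\sigma^2 .
$$
Finally, $7\cdot(9/5)^2<23$. ∎

### 3.3 Census Equivalence on Every Network

**Theorem 3.4 (Two Questions Match a Census).** *For every network and every respondent set:*

1. *$R_{\rm cen}(A)\ge c\,n\sigma^2/(V^2+\|D\|^2)$.*
2. *If $V_{\mathcal R}>0$, the two-question lottery is unbiased with variance at most $23\,n\sigma^2/V_{\mathcal R}^2$.*

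*Under full participation, a single two-question protocol $\Pi$ satisfies, for all $A$,*
$$
\mathrm{MSE}(\Pi,A)\asymp R_{\rm cen}(A)\asymp\frac{n\sigma^2}{V^2+\|D\|^2}.
$$

*Proof.* For (1), use the columns with $d_j>0$ and set
$$
L_{ij}=\sqrt{n/V}\,A_{ij}\,d_j^{-1/4},\qquad h_j=\sqrt{V/n}\;d_j^{1/4}s_j. \tag{3.4}
$$
Then $Lh=(As)_{\mathcal R}$ and $\|L\|_F^2=n$. Moreover, $\|h\|^2=V^2/n$ for every assignment. Lemma 3.1 applies. Part (2) is Lemma 3.3.

Under full participation, $V_{\mathcal R}=V$, and the answers determine both $V$ and $\|D\|$. Report $\hat\gamma$ if $\|D\|\le V$, and report zero otherwise. In the second case the loss is $\gamma^2\le n\sigma^2/\|D\|^2$. In both cases the risk is at most $46\,n\sigma^2/(V^2+\|D\|^2)$. ∎

Put $\epsilon=\|D\|/V$. Under full participation, a census improves on the estimate zero by an unbounded factor exactly when $\epsilon\to0$. For $d$-regular networks, this means $d/n\to0$. In that regime the loss from using counts is small.

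**Theorem 3.5 (Asymptotic Efficiency).** *Assume full participation, and restrict both risks to a common unknown direct effect $b_i\equiv b$. There is a two-question protocol $\Pi$ such that, along every sequence of networks with $\epsilon\to0$,*
$$
R_{\rm cen}(A)\ge(1-o(1))\frac{n\sigma^2}{V^2},\qquad \mathrm{MSE}(\Pi,A)\le(2+o(1))\frac{n\sigma^2}{V^2}.
$$
*If the minimum degree diverges, the constant $2$ can be replaced by $\pi/2$.*

*Proof mechanism (complete proof in Appendix A).* The protocol uses the majority rule of Example 2.1 and divides by the observed first stage. A vanishing fraction of people is randomized separately to estimate $b$. The lower bound is (3.1) with a concentrated prior.

With large degrees, replacing the census by two counts thus raises the worst-case root mean squared error by at most about 25%.

The timing of the questions is essential.

**Proposition 3.6 (The Cost of Asking after Assignment).** *Assume full participation, and let $r/d$ be an even integer. Suppose the law of the assignment does not depend on $A$. Then, even with a census at the analysis stage, $\mathrm{MSE}(\Pi,A)\ge c\sigma^2/(r+d^2)$ for some $d$-regular $A$.*

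*Proof.* Partition the roster uniformly at random into blocks of size $d$. Pair the blocks, and join each pair completely. Let $L$ be $2^{-1/2}$ times the matrix whose columns are the block indicators and $\mathbf 1$.

Let $\bar s$ be the mean of $s$. For each block, take the coordinate of $h/\sqrt2$ to be the sum of $s$ over its partner, minus $d\bar s$. Take the last coordinate to be $d\bar s$. Given $s$, each block coordinate is a centered sum of $d$ signs sampled without replacement, so its variance is at most $d$. Hence $I\le2(r+d^2)$, and Lemma 3.1 applies. ∎

On the same networks, the lottery has risk at most $23\sigma^2/(rd)$. For $d^2\le r$, it improves by a factor of order $d$ on any network-independent assignment followed by the $(K{+}1)$ question.

## 4. Non-Response and the Value of Additional Questions

### 4.1 The Minimax Rate

Assume throughout this section that
$$
\max(2,\log r)\le d\le r^{1/16},
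$$
that $\Delta=\varphi d$ is a positive integer, and that $B=r/d$ is an even integer. Thus $n=B\Delta$. Let $\mathfrak G$ consist of the networks in which every respondent $i$ satisfies:

- **(G1)** $i$ has $d$ contacts, of whom $\Delta$ are respondents.
- **(G2)** $\sum_jA_{ij}d_j\le7d\Delta$.

The roster average of $d_j$ is $\Delta$, so (G2) limits each respondent's exposure to hubs. The two conditions give $\sum_jd_j=nd$ and $\sum_jd_j^2\le7nd\Delta$. The Hölder and Cauchy–Schwarz inequalities then give $rd/7\le V^2/n\le rd$. Theorem 3.4(1), and Lemma 3.3 with $J=[r]$, imply
$$
R_{\rm cen}(A)\asymp\frac{\sigma^2}{rd}\qquad\text{for every }A\in\mathfrak G. \tag{4.1}
$$
So if respondents name their contacts, non-response has no effect on the rate. With counts, it does.

**Theorem 4.1 (Sharp Rate for Every Questionnaire Length).** *For every $Q\ge1$, the infimum over $Q$-question protocols satisfies*
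$$
\inf_\Pi\sup_{A\in\mathfrak G}\mathrm{MSE}(\Pi,A)\asymp
\frac{\sigma^2}{r+rd\,\min\Big\{1,\ \varphi+\dfrac{Q\log d}{d\log r}\Big\}^2}.
$$
*The upper bound uses non-adaptive questions. The lower bound allows adaptive questions and a free census after assignment.*

Three consequences follow directly.

- If $\varphi$ is bounded away from zero, one question attains the census rate on $\mathfrak G$.
- Until $Q$ exceeds order $(\sqrt d+\varphi d)\log r/\log d$, the risk stays at order $\sigma^2/\{r(1+\varphi^2d)\}$. Further questions gain only a constant factor.
- If $\varphi\to0$, order $d\log r/\log d$ questions are necessary and sufficient for the census rate.

Write $\ell_Q=Q\log d/\log r$. The upper bound, proved in Appendix B, takes the best of three protocols. A treated-contact question gives precision of order $r/\sigma^2$. The lottery gives $\varphi^2rd/\sigma^2$. Decoding about $\min(\ell_Q,d)$ contacts per respondent gives the remaining term. We now prove that no questionnaire does better.

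### 4.2 Adaptive Counts Cannot Align Non-Respondents

Suppose $\varphi\le1/2$ and $\ell_Q\le d$. The latter implies $Q\le d^2$.

Construct a random network as follows. Divide $\mathcal R$ into $B$ fixed blocks of size $\Delta$, pair the blocks, and join each pair completely. Divide $\mathcal N$ into $d-\Delta$ strata of size $B$. Each block $k$ independently picks one uniform member from each stratum. All members of the block are linked to those picks.

Let $x_k\in\{0,1\}^{\mathcal N}$ indicate the picks, and put $\bar x=\mathbb Ex_k=\mathbf 1/B$. Inner products in this section are over $\mathcal N$.

**Lemma 4.2 (Adaptive Alignment Bound).** *The assignment of every $Q$-question protocol satisfies*
$$
\mathbb E\sum_{k=1}^B\langle s,x_k-\bar x\rangle^2\le C\,(r+B\ell_Q^2).
$$

The proof shows that a block rarely has more than $O(1+\ell_Q)$ contacts with substantial posterior probability. A matrix martingale controls the remaining contacts for all assignments at once.

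*Proof.* Fix the seed. Links among respondents are known, so question $S$ reveals exactly the numbers $\langle\mathbf 1_S,x_k\rangle$. Let $\mathcal F_q$ be generated by the first $q$ rounds of answers.

The set of lists $(x_1,\dots,x_B)$ producing a given transcript is a product set. Hence the $x_k$ are independent given $\mathcal F_q$, and each is uniform on the lists consistent with its own answers.

*Step 1: few true contacts become heavy.* Put
$$
\theta=\frac1{Qd\sqrt{B\log r}},\qquad \ell=\Big\lceil\frac{16(Q+2)\log(d+1)}{\log r}\Big\rceil .
$$
The assumptions on $Q$ and $d$ give
$$
\frac{Qd}{\theta B}=Q^2d^2\sqrt{\frac{\log r}{B}}\le\frac{d^7}{\sqrt r}\le r^{-1/16}. \tag{4.2}
$$
In particular, $\theta\ge1/B$. Define the heavy set and the number of true contacts in it by
$$
H_k^q=\{j:\ \mathbb P(x_k(j)=1\mid\mathcal F_p)>\theta\text{ for some }p\le q\},\qquad N_k^q=\sum_{j\in H_k^q}x_k(j).
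$$
Then $H_k^0=\varnothing$. Posterior inclusion probabilities sum to at most $d$, so $|H_k^Q|\le Qd/\theta$.

Condition on all lists except $x_k$. The whole transcript is now a function of block $k$'s $Q$ answers. Thus $H_k^Q$ has at most $(d+1)^Q$ possible values. A fixed set $H$ contains at least $\ell$ picks with probability at most $\binom{|H|}{\ell}B^{-\ell}\le(|H|/B)^\ell$. A union bound and (4.2) give
$$
\mathbb P(N_k^Q\ge\ell)\le(d+1)^Qr^{-\ell/16}\le(d+1)^{-2},\qquad \mathbb EN_k^Q\le2\ell. \tag{4.3}
$$

*Step 2: a weighted potential.* Let $u_k^q=x_k\mathbf 1_{\mathcal N\setminus H_k^q}-\bar x$, where the product is coordinatewise. Define
$$
W_k^q=\mathbb E\big[e^{-N_k^q/\ell}\,u_k^q(u_k^q)^\top\mid\mathcal F_q\big],\qquad
\Phi_q=\max_{w\in\{\pm1\}^{\mathcal N}}\sum_kw^\top W_k^qw .
$$
Independence across strata gives $\Phi_0\le Bd=r$. For a unit vector $v$, Cauchy–Schwarz gives
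$$
v^\top W_k^qv\le2d\sum_{j\notin H_k^q}v_j^2\,\mathbb P(x_k(j)=1\mid\mathcal F_q)+2\|\bar x\|^2\le4d\theta. \tag{4.4}
$$

*Step 3: drift.* Fix a sign vector $w$, and put $\nu=N_k^q-N_k^{q-1}\ge0$. Then $|\langle w,u_k^q-u_k^{q-1}\rangle|\le\nu$. For real $a$, Cauchy–Schwarz gives
$$
(|a|+\nu)^2\le(1+\nu/\ell)(a^2+\ell\nu)\le e^{\nu/\ell}(a^2+\ell\nu).
$$
Therefore, pointwise,
$$
e^{-N_k^q/\ell}\langle w,u_k^q\rangle^2\le e^{-N_k^{q-1}/\ell}\langle w,u_k^{q-1}\rangle^2+\ell\nu .
$$
The last term does not depend on $w$. Take conditional expectations given $\mathcal F_{q-1}$, sum over $k$, and maximize over $w$. Since $\|w\|^2\le r$, we get
$$
\Phi_q\le\Phi_{q-1}+\ell\sum_k\mathbb E[N_k^q-N_k^{q-1}\mid\mathcal F_{q-1}]+r\,\|\Xi_q\|_{\rm op}, \tag{4.5}
$$
where $\Xi_q=\sum_k\big(W_k^q-\mathbb E[W_k^q\mid\mathcal F_{q-1}]\big)$.

*Step 4: fluctuation.* Given $\mathcal F_{q-1}$, the next question is fixed, and $W_k^q$ depends only on block $k$'s answer to it. The summands of $\Xi_q$ are therefore conditionally independent and centered. By (4.4), each has norm at most $\Lambda=4d\theta$.

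For $B$ such symmetric matrices of dimension at most $r$, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
$$
\mathbb P(\|\Xi_q\|_{\rm op}\ge t\mid\mathcal F_{q-1})\le2r\exp\{-t^2/(8B\Lambda^2)\}.
$$
Integrating, $\mathbb E\|\Xi_q\|_{\rm op}\le C\Lambda\sqrt{B\log r}\le C/Q$. Summing (4.5) over $q$ and using (4.3) yields
$$
\mathbb E\Phi_Q\le Cr+2B\ell^2 .
$$

*Step 5: the chosen assignment.* On the event $N_k^Q<\ell$,
$$
\langle s,x_k-\bar x\rangle^2\le2e\cdot e^{-N_k^Q/\ell}\langle s,u_k^Q\rangle^2+2\ell^2 .
$$
Otherwise the left side is at most $4d^2$. Since $s$ is $\mathcal F_Q$-measurable, (4.3) gives
$$
\mathbb E\sum_k\langle s,x_k-\bar x\rangle^2\le2e\,\mathbb E\Phi_Q+2B\ell^2+4B .
$$
The lemma follows because $\ell\le1+C\ell_Q$ and $B\le r$. ∎

*Proof of the lower bound in Theorem 4.1.* We first check that the random network lies in $\mathfrak G$ with high probability, for any $\varphi$. It satisfies (G1). For $i$ in block $k$,
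$$
\sum_jA_{ij}d_j=\Delta(d+O_k),\qquad O_k=\sum_{k'\ne k}\langle x_k,x_{k'}\rangle .
$$
The variable $O_k$ is binomial with mean at most $d$. Chernoff's bound gives $\mathbb P(O_k>6d)\le2^{-6d}\le r^{-4}$. Thus $\mathbb P(A\notin\mathfrak G)\le r^{-3}<1/200$. In particular, $\mathfrak G$ is nonempty.

If $\varphi>1/2$ or $\ell_Q>d$, the claim follows from (4.1).

Otherwise, let $L$ be $2^{-1/2}$ times the matrix of block indicators and $\mathbf 1$. Take the $k$th coordinate of $h/\sqrt2$ to be the sum of $s$ over the partner of block $k$, plus $\langle s,x_k-\bar x\rangle$. Take the last coordinate to be $\langle s,\bar x\rangle$. Then $Lh=(As)_{\mathcal R}$, and Lemma 4.2 gives
$$
I\le C\big(B\Delta^2+r+B\ell_Q^2+d^2\big)\le C\big\{r+rd\,(\varphi+\ell_Q/d)^2\big\}.
$$
Since $\|D\|^2/n=d^2\le r$, Lemma 3.1 completes the proof. ∎

## 5. Heterogeneous Effects, Nonlinearity, and Asymmetric Reports

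### 5.1 Tie-Specific Spillovers

Assume full participation, and let $d$ now denote the maximum degree. Replace (2.1) by
$$
y_i(s)=\alpha_i+b_is_i+\sum_j\gamma_{ij}s_j,\qquad \gamma_{ij}=0\text{ unless }A_{ij}=1 .
$$
Keep the bound $\sum_iM_i^2\le n\sigma^2$, with $M_i=\max_s|y_i(s)|$. The target is $\tau=n^{-1}\sum_{i,j}\gamma_{ij}$, which is half the average effect of treating all of a person's contacts.

For a known $\Gamma\in[1,d]$, also require
$$
\sum_{i,j}\gamma_{ij}^2\le\Gamma n\sigma^2/d .
$$
The case $\Gamma=d$ imposes no restriction. The case $\Gamma=1$ covers effects spread evenly over $d$ contacts.

**Theorem 5.1 (Average Spillovers from Two Questions).** *A two-question protocol is unbiased for $\tau$ on every network, with variance at most $C\sigma^2d\log(2\Gamma)/n$. Every census protocol has worst-case risk at least $c\sigma^2d/n$ if $\Gamma=d$ or if the network is regular.*

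*Proof mechanism (complete proof in Appendix C).* We rescale the response functions so that $\mathbb E[g_is_j]$ is the same on every tie. A wider linear range keeps clipping rare, which accounts for the logarithm.

### 5.2 Interpretation without Linearity or Reciprocity

**Proposition 5.2 (No Sign Reversal).** *Let each $y_i$ be an arbitrary function of $s$. In the two-question lottery, suppose respondent $j$ counts an arbitrary fixed list $T_j\subseteq\mathcal R\setminus\{j\}$, with at least one list nonempty. Then $\mathbb E\hat\gamma$ is a convex combination of the causal contrasts*
$$
\tfrac12\{y_i(s_{-j},+1)-y_i(s_{-j},-1)\},\qquad i\in T_j,\quad s_{-j}\in\{\pm1\}^{r-1}.
$$

*Proof.* Let $\tilde y_i$ be the multilinear extension of $y_i$, so that $\mathbb E[y_i\mid g]=\tilde y_i(\mu)$. Let $\mu^\pm$ be the value of $\mu$ when $g_i=\pm1$. Then
$$
\mathbb E[g_iy_i]=\mathbb E\sum_j(\partial_i\mu_j)\int_0^1\frac{\partial\tilde y_i}{\partial\mu_j}\big((1-t)\mu^-+t\mu^+\big)\,dt .
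$$
Each integral is an average of the stated contrasts. The weight $\partial_i\mu_j$ is nonnegative and vanishes unless $i\in T_j$. The expected weights sum to $\sum_j\mathbb E[X_j\mu_j]=F$. ∎

This is a counterpart of the convex-weight results for recentered instruments discussed by Borusyak, Hull and Munro (2026). Omitted and unreciprocated ties cannot reverse a sign shared by all spillovers, provided recall does not depend on the lottery.

## 6. Discussion, Practical Guidance, and Open Boundaries

Counts can be far more valuable for choosing an assignment than for measuring exposure to one. The gain depends on hearing from the people whose treatment is being chosen.

### 6.1 A Design Guide

The table lists rate-optimal choices. Its last three rows refer to the class $\mathfrak G$, and the middle two assume a bounded number of questions.

| Setting | Design | Order of risk |
|---|---|---|
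| Full participation, $\lVert D\rVert\le V$ | Two-question lottery | $n\sigma^2/V^2$ |
| $\varphi\ge d^{-1/2}$ | Lottery among respondents | $\sigma^2/(\varphi^2rd)$ |
| $\varphi\le d^{-1/2}$ | Treated-contact question | $\sigma^2/r$ |
| Census precision needed at small $\varphi$ | Names, or order $d\log r/\log d$ counts | $\sigma^2/(rd)$ |

The third row identifies a regime in which Tseng's question is rate-optimal.

### 6.2 Explicit Open Boundaries

1. *Field implementation.* Respondents must be able to tell which side of the lottery each contact is on, for example from a printed list. We count questions and do not model the effort of answering them. We report no field or simulation evidence.
2. *Scope of Theorem 4.1.* The exponent $1/16$ and the constants are not optimized. The theorem assumes that everyone is asked the same questions.
3. *Concentrated effects.* A factor $\log(2\Gamma)$ separates the bounds in Theorem 5.1. We do not know whether it is necessary.
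4. *Inference.* Theorem 3.4(2) and Chebyshev's inequality give finite-sample confidence intervals. We do not prove a studentized limit theorem.

### Statement on AI Use

This paper was written by Claude, an AI assistant. The proofs have not been refereed or machine-checked.

## Appendix A. Complete Proof of Theorem 3.5

### A.1 Lower Bound

Use $L$ and $h$ from (3.4). The columns $A_j$ satisfy $\langle A_j,A_k\rangle\le\sqrt{d_jd_k}$, so
$$
\|L^\top L\|_F^2=\frac{n^2}{V^2}\sum_{j,k}\frac{\langle A_j,A_k\rangle^2}{\sqrt{d_jd_k}}\le\frac{n^2}{V^2}\sum_{j,k}\langle A_j,A_k\rangle=n^2\epsilon^2 .
$$
Hence $\|L\|_{\rm op}^2\le n\epsilon$.

In (3.1), take $\delta=\epsilon^{1/4}$, $\omega=(1-2\delta)\sigma$ and $a=\delta\sigma\sqrt n/\|D\|$. Since $(1-2\delta)(1+\delta)+\delta\le1$, Gaussian concentration gives
$$
\mathbb P(\mathcal E)\le\mathbb P\big(\|L\eta\|>(1+\delta)\sqrt n\big)\le e^{-1/(2\sqrt\epsilon)} .
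$$
Therefore
$$
\frac{V^2}{n\sigma^2}R_{\rm cen}(A)\ge\frac1{(1-2\delta)^{-2}+\pi^2\epsilon^{3/2}}-4\epsilon^{-3/2}e^{-1/(2\sqrt\epsilon)}\longrightarrow1 .
$$

### A.2 Upper Bound

Ask the two lottery questions. The answers determine $\epsilon$, which we may assume is below one. Write $\|D\|_1=\sum_iD_i$. The inequalities $V\le\|D\|_1\le\sqrt n\|D\|$ and $V^2\le n\|D\|_1$ imply
$$
n\le\epsilon^2n^2,\qquad\|D\|_1\le\epsilon^2n^2. \tag{A.1}
$$

Let $m_j=\operatorname{sign}X_j$, breaking ties by independent fair coins. Draw independent variables $\xi_j$, equal to $+1$ or $-1$ with probability $\epsilon/2$ each and to zero otherwise. Set $s_j=\xi_j$ if $\xi_j\ne0$, and $s_j=m_j$ otherwise. Define
$$
\hat b=\frac{\langle\xi,y\rangle}{\epsilon n},\qquad Z=\sum_jX_js_j,\qquad \tilde\gamma=\frac{\langle g,y\rangle-\hat b\langle g,s\rangle}{Z}.
$$
Report $\tilde\gamma$ truncated to $[-a_0,a_0]$, where $a_0=\sigma\sqrt n/\|D\|\ge|\gamma|$. Report zero if $Z=0$. By (1.1),
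$$
Z(\tilde\gamma-\gamma)=\langle g,\alpha\rangle+(b-\hat b)\langle g,s\rangle. \tag{A.2}
$$

*Denominator.* We have $\mathbb EZ=(1-\epsilon)\sum_j\mathbb E|X_j|$. Szarek's (1976) inequality states that $\mathbb E|X_j|\ge\sqrt{d_j/2}$. Let $\mathcal H$ be the event that $Z\ge(1-\sqrt\epsilon)\mathbb EZ$ and at most $2\epsilon n$ of the $\xi_j$ are nonzero.

The variable $Z$ depends only on $(g,\xi)$. Changing either $g_i$ or $\xi_i$ changes it by at most $2D_i$. The bounded-differences inequality, Chernoff's bound and (A.1) give
$$
\mathbb P(\mathcal H^c)\le\exp\{-\epsilon(\mathbb EZ)^2/(4\|D\|^2)\}+e^{-\epsilon n/3}\le2e^{-c/\epsilon}.
$$
So $\mathcal H^c$ contributes at most $8a_0^2e^{-c/\epsilon}=o(n\sigma^2/V^2)$ to the risk.

*Direct-effect correction.* Given $(g,m)$, the mean of $\langle\xi,y\rangle$ is $\epsilon nb$. Resampling $\xi_k$ changes its value with probability at most $2\epsilon$. When it does, $\langle\xi,y\rangle$ changes by at most $2M_k+2|\gamma|D_k\le4M_k$. Efron–Stein gives
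$$
\mathbb E[(\hat b-b)^2\mid g,m]\le16\sigma^2/(\epsilon n).
$$

For distinct non-adjacent $i$ and $j$, the sign $g_i$ is independent of $g_jm_im_j$. Thus $\mathbb E\langle g,m\rangle^2\le n+\|D\|_1\le2\epsilon^2n^2$ by (A.1). On $\mathcal H$, we have $|\langle g,s\rangle|\le|\langle g,m\rangle|+4\epsilon n$. Consequently,
$$
\mathbb E\big[(\hat b-b)^2\langle g,s\rangle^2\mathbf 1_{\mathcal H}\big]\le C\epsilon\,n\sigma^2 .
$$

*Conclusion.* Since $\mathbb E\langle g,\alpha\rangle^2\le n\sigma^2$, (A.2) bounds the risk by
$$
(1+o(1))\,\frac{n\sigma^2}{\big(\sum_j\mathbb E|X_j|\big)^2},
$$
uniformly over outcomes. Szarek's inequality gives the constant $2$. As $d_j\to\infty$, we have $\mathbb E|X_j|/\sqrt{d_j}\to\sqrt{2/\pi}$, which gives $\pi/2$. ∎

## Appendix B. Upper Bound in Theorem 4.1

The denominator in the theorem has the order of
$$
\max\{\varphi^2rd,\ \ r,\ \ r\min(\ell_Q,d)^2/d\}.
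$$
It suffices to attain each term separately.

### B.1 The Lottery

By (G1), each respondent has $d_j=\Delta$, so one count determines $X_j$. Lemma 3.3 gives risk at most $23\sigma^2/(n\Delta)=23\sigma^2/(\varphi^2rd)$. This settles $\varphi>1/2$. From now on, assume $d_{\rm n}:=d-\Delta\ge d/2$.

### B.2 The Treated-Contact Question

Draw independent fair assignments on $\mathcal N$ in advance, and put all respondents in control. Let $P=A_{\mathcal R,\mathcal N}$. One question, about the set to be treated, reveals $x=Ps_{\mathcal N}$.

Then $y=\alpha'+\gamma x$ for a fixed $\alpha'$ with $\|\alpha'\|^2\le n\sigma^2$. The estimator $\langle x,y\rangle/(nd_{\rm n})$ is unbiased.

By (G2), the row sums of $PP^\top$ are at most $7d\Delta$, so $\|P\|_{\rm op}^2\le7d\Delta$. Hence
$$
\mathbb E\langle x,\alpha'\rangle^2\le7d\Delta\,n\sigma^2,\qquad
\operatorname{Var}\|x\|^2\le2\|P^\top P\|_F^2\le14d\Delta\,nd_{\rm n}.
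$$
Since $\gamma^2\le\sigma^2/d^2$, the risk is at most $C\sigma^2\Delta/(nd)=C\sigma^2/r$.

### B.3 Partial Decoding

Let $t=c_0\min(\ell_Q,d)$ for a small universal constant $c_0\le1$. We need risk at most $C\sigma^2d/(rt^2)$. If $t<\max(4,\sqrt d)$, Section B.2 already gives this. Assume otherwise.

*A detecting family.* We recall the standard coin-weighing argument. Let $w\in\{0,\pm1\}^r$ have $u\ge1$ nonzero entries. A uniformly random set $S$ has $\langle w,\mathbf 1_S\rangle=0$ with probability at most $(u+1)^{-1/2}$. There are at most $(2r)^u$ such vectors.

The function $u/\log(u+1)$ is increasing. So, for $Q'\ge16t\log(4r)/\log(8t+1)$,
$$
\sum_{1\le u\le8t}(2r)^u(u+1)^{-Q'/2}\le\sum_{1\le u\le 8t}2^{-u}<1 .
$$
Hence there are $Q'$ sets whose counts distinguish all subsets of size at most $4t$. Because $t\ge\sqrt d$, a small enough $c_0$ allows $Q'\le Q-1$.

*The protocol.* Form $U\subseteq\mathcal N$ by including each member independently with probability $t/d$. Ask for the count $Y_i$ in $U$, and for the counts in the intersections of $U$ with the detecting sets.

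The answers reveal all links between $\mathcal R'=\{i:Y_i\le4t\}$ and $U$. Run the lottery of Definition 3.2 with this $\mathcal R'$ and $J=U$. Report its estimate if $V'\ge nt/(16\sqrt{28\Delta})$, and report zero otherwise. In the first case, Lemma 3.3 bounds the risk given $U$ by $C\sigma^2\Delta/(nt^2)=C\sigma^2d/(rt^2)$.

*The second case is rare.* Let $\mathcal N_0=\{j\in\mathcal N:d_j\le28\Delta\}$. By (G2), each respondent has at least $d_{\rm n}-d/4\ge d/4$ contacts in $\mathcal N_0$. Let $Y_i^0$ count $i$'s contacts in $U\cap\mathcal N_0$, and put
$$
\Psi=\sum_{i\in\mathcal R}\min(Y_i^0,\ 4t-Y_i).
$$
Terms with $i\notin\mathcal R'$ are negative, so
$$
\Psi\le\sum_{j\in U\cap\mathcal N_0}d_j'\le\sqrt{28\Delta}\,V'.
$$

We have $\mathbb EY_i^0\ge t/4$, and both the mean and variance of $Y_i$ are at most $t$. Also,
$$
\min(Y_i^0,4t-Y_i)\ge Y_i^0-2(Y_i-2t)_+\ge Y_i^0-\frac{(Y_i-\mathbb EY_i)^2}{2t}.
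$$
Thus $\mathbb E\Psi\ge n(t/4-1/2)\ge nt/8$.

Changing whether $j\in U$ changes $\Psi$ by at most $d_j$. Efron–Stein gives $\operatorname{Var}\Psi\le(t/d)\sum_jd_j^2\le7tn\Delta$. By Chebyshev's inequality, the second case has probability at most $C\Delta/(nt)=Cd/(rt)$. Its loss is at most $\sigma^2/d^2$, so its contribution is within the required bound. ∎

## Appendix C. Complete Proof of Theorem 5.1

### C.1 Upper Bound

Ask the two lottery questions, which also reveal $d$. Put
$$
T=1+2\sqrt{d\log(2\Gamma)}\ge\sqrt d,\qquad \kappa=\frac5{9T}.
$$
By (3.2), we can choose $\lambda_j\in[0,1]$, depending only on $d_j$ and $T$, so that $\mu_j=\lambda_j\operatorname{clip}(X_j/T)$ satisfies $\mathbb E[X_j\mu_j]=\kappa d_j$. Given $g$, assign treatments independently with these means.

By symmetry, $\mathbb E[g_is_j]=\kappa A_{ij}$. Hence $\hat\tau=\langle g,y\rangle/(n\kappa)$ is unbiased. It remains to prove $\operatorname{Var}\langle g,y\rangle\le Cn\sigma^2$.

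Each $\mu_j$ is an odd function of $X_j$ with Lipschitz constant at most $d^{-1/2}$. The proof of (3.3) therefore bounds the baseline and direct-effect terms.

The remaining term is $Z=\sum_jG_js_j$, where $G_j=\sum_i\gamma_{ij}g_i$. It satisfies $\mathbb E\operatorname{Var}(Z\mid g)\le\sum_{i,j}\gamma_{ij}^2\le n\sigma^2$.

Let $f=\mathbb E[Z\mid g]=\sum_jG_j\mu_j$. Write $G_j^{(k)}=G_j-\gamma_{kj}g_k$, and let $\mu_j^{(k)}$ be the average of $\mu_j$ over $g_k$. For adjacent $k$ and $j$, write $\partial_k\mu_j=\lambda_j(1-e_{kj})/T$. Here $0\le e_{kj}\le1$, and $e_{kj}=0$ unless $|X_j-g_k|>T-1$. By Hoeffding's inequality, that event has probability at most $p=1/(2\Gamma^2)$. Now
$$
\partial_kf=\sum_j\gamma_{kj}\mu_j^{(k)}+\frac1T\sum_jA_{kj}\lambda_jG_j^{(k)}-\frac1T\sum_jA_{kj}\lambda_jG_j^{(k)}e_{kj}.
$$

We bound the second moments of the three terms, summed over $k$.

- The first term has size at most $M_k$, so it contributes at most $n\sigma^2$.
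- The second contributes at most
$$
T^{-2}\sum_{i,k}\Big(\sum_jA_{kj}|\gamma_{ij}|\Big)^2\le T^{-2}d\sum_iM_i^2\le n\sigma^2 .
$$
- For the third, use $\mathbb E(G_j^{(k)})^4\le3(\sum_i\gamma_{ij}^2)^2$ and apply Cauchy–Schwarz twice. It contributes at most
$$
T^{-2}d^2\sqrt{3p}\sum_{i,j}\gamma_{ij}^2\le\sqrt{3/2}\;n\sigma^2 .
$$

Efron–Stein gives $\operatorname{Var}f\le Cn\sigma^2$. Therefore $\operatorname{Var}\hat\tau\le C\sigma^2T^2/n\le C\sigma^2d\log(2\Gamma)/n$.

### C.2 Lower Bounds

On a $d$-regular network, model (2.1) satisfies the restriction with $\Gamma=1$, and $\tau=d\gamma$. Theorem 3.4(1) gives risk at least $c\sigma^2d^2/(nd+d^2)\ge c\sigma^2d/(2n)$.

For an arbitrary network and $\Gamma=d$, choose a person $j$ of degree $d$. Put $M=\sigma\sqrt{n/d}$ and draw independent fair signs $u,v$. Give every contact of $j$ the outcome $M(u+vs_j)/2$, and give everyone else the outcome zero. These outcomes are admissible, and $\tau=dMv/(2n)$.

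Under any design, all observed outcomes vanish with probability $1/2$. On that event, $v$ remains uniform given the data. The Bayes risk is therefore at least
$$
\frac12\Big(\frac{dM}{2n}\Big)^2=\frac{\sigma^2d}{8n}.
$$
∎
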